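# Connected Expressive Numbers of ReLU Neural Networks of Any Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

A ReLU neural network with $l\ge2$ hidden layers of width $a$ can express arbitrary data of size proportional to $a^2l$. This guarantees that a solution exists, but not that the solutions are connected or can be reached by decreasing the error. Those two properties are known to hold for all data when the width is proportional to the number of data. We prove that this much width is necessary at every depth, for networks with one output, at least three inputs and hidden layers of equal width. For every $a\ge3$ and $l\ge2$, we construct $16a+7$ data in $\mathbb{R}^3$ with a solution that is isolated up to rescaling of neurons. Hence the largest number of data for which the solution set is always nonempty and connected lies between $a$ and $16a+6$, independently of the depth. With at least $a$ inputs it is $a+O(l+\log a)$. The same constructions give local minima that no non-increasing path can escape, with squared error arbitrarily close, in ratio, to that of the zero function.

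*Keywords:* Neural Network, Expressive Number, Loss Landscape, Mode Connectivity, ReLU Activation Function

## 1 Introduction

The size of a neural network has to be chosen before learning starts. Inoue [8] proposed to base this choice on the "expressive number", the number $N$ such that any $N$ data can be expressed exactly. He proved that two hidden ReLU layers of widths $a_1$ and $a_2$ have expressive number $a_1a_2$. With $l\ge2$ hidden layers of width $a$, the maximum expressive number is of order $a^2l$ once $a$ exceeds a constant [17].

Learning, however, changes the parameters gradually. A suitable size should therefore also ensure that the solutions do not fall into separate pieces and that the error has no closed basin above its minimum. The known guarantees that hold for all data and all parameters require a layer of width about $N$ [10, 12, 13, 16]. For equal widths this means about $N^2l$ parameters, whereas about $N$ are enough to express the data. It is natural to ask whether the guarantees already hold when $N$ is a small fraction of the expressive number.

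We show that they do not, and that no depth repairs this. We define the "connected expressive number" by requiring the solution set to be connected as well as nonempty. For networks with $n$ inputs, one output and $l\ge2$ hidden layers of width $a\ge3$, its maximum $C$ satisfies

$$a\le C\le 16a+6\quad(n\ge3),\qquad a\le C\le a+4\lceil\log_2a\rceil+4l+7\quad(n\ge a).$$

The upper bounds are the new part. They follow from a stronger fact: a network with about $a^2l$ parameters can be determined locally, up to rescaling of neurons, by $16a+7$ of its values. For example, 55 values suffice for a certain network of width 3 and any depth $l\ge2$.

Two mechanisms allow so few equations to fix so many unknowns. First, a second difference of the output can be a sum of nonnegative terms, one for each of many neurons in many layers, so one equation makes all of them vanish. Second, the parameters that remain are tied together across the layers by the equality case of the inequality of arithmetic and geometric means.

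Section 2 reviews earlier work, and Section 3 gives the definitions. Section 4 proves the upper bounds and their consequences for learning. Section 5 proves the lower bound.

## 2 Related Work

Paths of low error between trained networks were observed in [4, 5]. Nguyen [12] proved that the sublevel sets of a convex loss are connected when the width is proportional to $N$. For pyramidal networks with activations such as leaky ReLU, he later reduced the requirement to one layer of width $N+1$ [13]. Absence of bad basins at width $N$ is shown in [10, 12, 16]. Narrower networks have been treated under assumptions on the solutions to be joined. Kuditipudi et al. [9] assume stability under dropout or noise. Nguyen, Bréchet and Mondelli [14] use expressive power to reach width of order $\sqrt N$, under assumptions on the hidden features. Our results show that some such assumption is needed to join exact solutions.

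Disconnected solution sets and bad basins are constructed in [9, 10, 13, 16] for a single hidden layer. There the maximum expressive number of ReLU networks is at most $a+2$ [8], so those examples cannot distinguish width from expressive number. Non-global local minima of deep ReLU networks also exist at large widths [7], but at width at least $N$ they can be left without increasing the error. Ours cannot.

Another line of work asks when parameters are determined by the function they compute [6, 15] or by finitely many of its values. The Jacobian rank criterion of [2] needs about as many values as parameters. For smooth activations and generic labels, the solutions form a manifold whose codimension is the number of equations [3]. Our networks avoid both dimension counts because many preactivations vanish at the data.

We borrow three ideas. Neurons are read off from the bends of the output, as in [15]. Positive weights make the output convex, as in [1]. The repeated layer in Theorem 2 resembles a step of Michelot's projection onto the simplex [11].

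## 3 Preliminaries

Let $\sigma(u)=\max\{0,u\}$, applied to vectors coordinatewise. An "$(n,a^{\times l},1)$ neural network" is a tuple $A=(F_1,\dots,F_{l+1})$ of affine maps $F_t(x)=W_tx+b_t$, with $n$ inputs, $l$ hidden layers of $a$ neurons and one output. It calculates

$$\mathrm{MP}_A=F_{l+1}\circ\sigma\circ F_l\circ\cdots\circ\sigma\circ F_1 .$$

We write $g^t_i(x)$ for the preactivation of neuron $i$ in hidden layer $t$ at the input $x$.

Let $[a]=\{1,\dots,a\}$, let $e_1,\dots,e_a$ be the standard basis of $\mathbb{R}^a$, and put $\mathbf 1=\sum_je_j$ and $S(x)=\sum_jx_j-1$. An affine map $F$ on $\mathbb{R}^a$ with bias $b$ satisfies

$$F(x)=\sum_jx_jF(e_j)-S(x)\,b. \tag{e1}$$

**Definition 1 (Solution set)**
*Given a finite $X\subset\mathbb{R}^n$ and $f:X\to\mathbb{R}$, the **solution set** of the data $(X,f)$ is the set of networks $A$ with $\mathrm{MP}_A=f$ on $X$.*

**Definition 2 (Connected expressive number)**
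*The networks have **expressive number** $N$ [8] if all data with $|X|=N$ have a nonempty solution set. They have **connected expressive number** $N$ if all these solution sets are also connected. The largest such $N$ is the **maximum connected expressive number**.*

We use one earlier result.

**E-1** ([8, Theorem 3]) ReLU networks with one output and two hidden layers of widths $a_1,a_2$ have expressive number $a_1a_2$.

The same holds with further hidden layers, since one neuron per layer can pass on the output plus a large constant.

A "rescaling" multiplies the incoming weights and bias of each hidden neuron by a positive factor and divides its outgoing weights by that factor. It does not change $\mathrm{MP}_A$.

**Definition 3 (Rigidity)**
*A network $A^*$ is **rigid on** $X$ if every network sufficiently near $A^*$ that agrees with $A^*$ on $X$ is a rescaling of $A^*$.*

For each hidden neuron of $A^*$ we shall fix a "reference input" at which its preactivation is positive. We call $A$ "normalized" if each neuron has the same preactivation in $A$ and $A^*$ at its reference input. A network for which these preactivations are positive has exactly one normalized rescaling, which depends continuously on it. To prove rigidity, it therefore suffices to show that $A^*$ is the only normalized network near $A^*$ that agrees with it on $X$.

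## 4 Upper Bound

We first show how one equation can control many neurons.

**Definition 4 (Pattern and influence)**
*A **pattern** is a tuple $(T_1,\dots,T_l)$ of subsets of $[a]$, called the active sets. A network **follows** it at $x$ if $g^t_i(x)\ge0$ for $i\in T_t$ and $g^t_i(x)\le0$ for $i\notin T_t$. It follows it **strictly** if none of these values is zero. Let $P_T$ be the coordinate projection onto $T$. The **influence** of neuron $i$ of layer $t$ for this pattern is*

$$\iota^t_i=W_{l+1}P_{T_l}W_l\cdots P_{T_{t+1}}W_{t+1}\,e_i .$$

The inputs at which a network follows a given pattern form a convex set, and all preactivations are affine on this set.

**Lemma 1 (Locking a pattern)**
*Let $z=\sum_k\mu_kq_k$ with $\mu_k>0$ and $\sum_k\mu_k=1$. Suppose that $A^*$ follows a pattern at every $q_k$, and strictly at $z$. Suppose also that all neurons whose preactivation vanishes at some $q_k$ have influences of one strict sign $\varsigma\in\{1,-1\}$. Then every $A$ sufficiently near $A^*$ satisfies*

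$$\varsigma\Big(\sum_k\mu_k\mathrm{MP}_A(q_k)-\mathrm{MP}_A(z)\Big)\ge0, \tag{e2}$$

*with equality exactly when $A$ follows the pattern at every $q_k$. In particular, $A$ does so if it agrees with $A^*$ at $z$ and at every $q_k$.*

*Proof.*
Put $d^t_i=\sigma(-g^t_i)$ for $i\in T_t$ and $d^t_i=\sigma(g^t_i)$ otherwise. These numbers are nonnegative, and they all vanish exactly where $A$ follows the pattern. Substituting $\sigma(g^t)=P_{T_t}g^t+d^t$ in every layer gives

$$\mathrm{MP}_A(x)=\ell_A(x)+\sum_{t,i}\iota^t_i\,d^t_i(x)$$

with $\ell_A$ affine. For $A$ near $A^*$, all $d^t_i(z)$ vanish, so the left side of (e2) equals $\sum_k\mu_k\sum_{t,i}\varsigma\,\iota^t_i\,d^t_i(q_k)$. A factor $d^t_i(q_k)$ can be nonzero only if that preactivation vanishes in $A^*$, and then $\varsigma\,\iota^t_i>0$ by continuity. This proves the inequality and its equality case. The last claim follows because $A^*$ attains equality. ∎

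Our main theorem needs a number of data that does not depend on the depth.

**Theorem 2 (Rigidity at every depth)**
*For all $a\ge3$ and $l\ge2$, some $(3,a^{\times l},1)$ ReLU neural network is rigid on a set of at most $16a+7$ points.*

*Proof.*
We assume $l\ge3$; the simpler case $l=2$ is in Appendix A.2. The proof has six steps. Step 1 defines the network and the data. Step 2 determines the first layer, Step 3 locks the patterns along $a$ rays, and Step 4 determines the last layers. Steps 5 and 6 determine the layers in between.

**Step 1** Let

$$L=l-3,\qquad\varepsilon=\frac2{2a-1},\qquad\lambda_k=1-k\varepsilon,\qquad\eta=\frac1{2a^3},\qquad\alpha=a-\eta .$$

This choice of $\varepsilon$ gives $\lambda_1>\lambda_{a-1}>0>\lambda_a>-1$. Identify $\mathbb{R}^3$ with the real polynomials $p$ of degree at most 2, and define $A^*$ by

$$\begin{aligned}
F^*_1(p)&=(p(1),\dots,p(a)),\\
F^*_t(x)&=x-\varepsilon S(x)\mathbf 1\qquad(2\le t\le l-2),\\
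F^*_{l-1}(x)&=x+2(1-S(x))\mathbf 1,\\
F^*_l(y)&=\alpha y-S(y)\mathbf 1,\\
F^*_{l+1}(z)&=z_1+\dots+z_a .
\end{aligned}$$

We call the $L$ layers $2,\dots,l-2$ the "core", and the output of layer $l-2$ the "core output".

Let $p_j(u)=1-2(u-j)^2$. It equals 1 at $j$ and is negative on $[a]\setminus\{j\}$. Choose a set $Q_j$ of four affinely independent polynomials with the same signs on $[a]$ as $p_j$. Put

$$\rho_j(\xi)=\big(1+\xi/\lambda_1^L\big)p_j,\qquad r_k=\frac{p_k}{\sum_{i\in[a]\setminus\{k\}}p_k(i)} .$$

For a small $\tau>0$, the set $X$ consists of

- (i) the $12a$ points $\rho_j(\xi)$ with $j\in[a]$ and $\xi\in\{0,\frac13,\frac23,\dots,\frac{11}3\}$;
- (ii) the constant polynomial $-1$ and the $4a$ points of $\tau Q_1,\dots,\tau Q_a$;
- (iii) the six points $(1+\tau)r_k$ and $(1+2\tau)r_k$ with $k=1,2,3$.

For sufficiently small $\tau$, the network $A^*$ has the following properties (see Appendix A.1).

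(1) At $\rho_j(\xi)$ with $\xi\ge0$, the core output is $(1+\xi)e_j$. On each of the intervals $(0,1)$, $(1,2)$, $(2,3)$ and $(3,\infty)$, the network strictly follows one pattern. Its active set is $\{j\}$ in the layers $1,\dots,l-2$. The active sets of the layers $l-1$ and $l$ on these intervals are, in order,
$$([a],\{j\}),\qquad(\{j\},\{j\}),\qquad(\{j\},[a]),\qquad(\emptyset,[a]).$$
The preactivations that vanish at the endpoints are those in Table 1.

Table 1: Vanishing preactivations at $\rho_j(\xi)$.

| $\xi$ | neurons | influence for each adjacent pattern |
|---|---|---|
| 0 | all $i\ne j$ in all core layers | negative |
| 1 | all $i\ne j$ in layer $l-1$ | $-1$ |
| 2 | all $i\ne j$ in layer $l$ | $1$ |
| 3 | $j$ in layer $l-1$ | $-\eta$ |

(2) At the points (ii), all preactivations of the layers $2,\dots,l$ are positive. For these patterns every neuron of the first layer has the same influence $\gamma^*\ne0$.

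(3) Let $k\le3$ and $T=[a]\setminus\{k\}$. At $(1+\tau)r_k$ and $(1+2\tau)r_k$, the network strictly follows the pattern with active set $[a]$ in layer $l-1$ and $T$ in all other layers. The vector $c_k=\sigma(F^*_1(r_k))$ has support $T$ and satisfies $S(c_k)=0$. At $(1+s)r_k$ with $s\in\{\tau,2\tau\}$, the core output $x$ satisfies $S(x)=\lambda_{a-1}^Ls$.

(4) Suppose the layers $l-1$ and $l$ have active sets $[a]$ and $T$, and the core output $x$ is supported in $T$. Then the final output is a strictly increasing affine function of $S(x)$.

The reference input of neuron $j$ is $p_j=\rho_j(0)$ in the layers $1,\dots,l-1$, and $\rho_j(11/3)$ in layer $l$. The reference preactivations are 3 in layer $l-1$ and 1 in all other layers.

Let $A$ be a normalized network, sufficiently near $A^*$, that agrees with $A^*$ on $X$. Wherever $A^*$ follows a pattern strictly at a point of $X$, so does $A$. We show $A=A^*$.

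**Step 2** At the input $-1$ no neuron of the first layer is active, and at $q\in\tau Q_j$ only neuron $j$ is. By (2),

$$\mathrm{MP}_A(q)-\mathrm{MP}_A(-1)=\gamma_j\,g^1_j(q)\qquad(q\in\tau Q_j),$$

where $\gamma_j$ is the influence of that neuron in $A$. The same difference for $A^*$ is $\gamma^*q(j)$. So the affine functions $\gamma_jg^1_j(p)$ and $\gamma^*p(j)$ agree at four affinely independent points, and hence everywhere. Evaluating at $p_j$ gives $\gamma_j=\gamma^*\ne0$. Therefore $F_1=F^*_1$.

**Step 3** Apply Lemma 1 to the triples $\rho_j(k)$, $\rho_j(k\pm\frac13)$, $\rho_j(k\pm\frac23)$ contained in (i), for $k=0,1,2,3$, with the middle point as $z$. Table 1 gives the condition on the influences. It follows that $A$ follows the patterns in (1) on the whole intervals $[0,1]$, $[1,2]$, $[2,3]$ and $[3,\frac{11}3]$.

This has three consequences. First, $A$ and $A^*$ agree on these intervals, since both are affine there. Second, the neurons listed in Table 1 for $\xi=1,2,3$ vanish at the same $\xi$ in $A$, since each is active on one side and inactive on the other. Third, by the normalization, the layers $1,\dots,l-2$ of $A$ all output $e_j$ at $p_j$. By (e1), each core layer thus has the form

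$$F_t(x)=x-D^tx-S(x)\,b_t, \tag{e3}$$

where the matrix $D^t$ has nonnegative entries and zero diagonal. In $A^*$ we have $D^t=0$ and $b_t=\varepsilon\mathbf 1$.

**Step 4** By (e3), a core layer with active set $\{j\}$ maps $(1+s)e_j$ to $(1+(1-b_{t,j})s)e_j$. So the core output of $A$ at $\rho_j(\xi)$ is

$$(1+\xi/\pi_j)\,e_j,\qquad\pi_j:=\frac{\lambda_1^L}{\prod_{t=2}^{l-2}(1-b_{t,j})}.$$

This line reaches the origin at $\xi=-\pi_j$, and the preactivations of layer $l-1$ are affine along it. That of neuron $j$ is 3 at $\xi=0$ and 0 at $\xi=3$. It therefore equals $3-\xi$, and the bias of neuron $j$ is $3+\pi_j$. A neuron $i\ne j$ has bias $3+\pi_i$ and vanishes at $\xi=1$, so its preactivation is

$$\frac{3+\pi_i}{1+\pi_j}\,(1-\xi). \tag{e4}$$

Layer $l-1$ thus outputs $e_j$ at $\rho_j(2)$ and $0$ at $\rho_j(11/3)$. Neuron $i$ of layer $l$ has bias 1 by the normalization, and it vanishes at $e_j$ for all $j\ne i$. Its preactivation is therefore $\alpha_iy_i-S(y)$ for some $\alpha_i$.

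Write $F_{l+1}(z)=\sum_iv_iz_i+v_0$. Along $\rho_j$, the slope of the output jumps by $\sum_{i\ne j}v_i$ at $\xi=2$. Comparing with $A^*$ gives $\sum_{i\ne j}v_i=a-1$ for every $j$, so $v_1=\dots=v_a=1$. On $[1,2]$ the output is then $v_0+1+(\alpha_j-1)(3-\xi)$, which gives $\alpha_j=\alpha$ and $v_0=0$.

On $[0,1]$ the output is $1+(\alpha-1)(3-\xi)$ minus the sum of (e4) over $i\ne j$. Comparing with $A^*$, where all $\pi_i=1$, gives $\sum_{i\ne j}(3+\pi_i)=2(a-1)(1+\pi_j)$. Equivalently,

$$\sum_{i\ne j}(\pi_i-1)=2(a-1)(\pi_j-1)\qquad(j\in[a]).$$

Taking $j$ with $|\pi_j-1|$ largest shows that all $\pi_j=1$. Now $F_{l-1}$ agrees with $F^*_{l-1}$ on every coordinate axis. So $F_{l-1}$, $F_l$ and $F_{l+1}$ equal those of $A^*$, and

$$\prod_{t=2}^{l-2}(1-b_{t,j})=\lambda_1^L\qquad(j\in[a]). \tag{e5}$$

If $L=0$, the proof is complete. Assume $L\ge1$.

**Step 5** Fix $k\le3$ and $T=[a]\setminus\{k\}$. Define $x^1(s)=(1+s)c_k$ and $x^t(s)=P_TF_t(x^{t-1}(s))$ for $2\le t\le l-2$. These vectors are affine in $s$.

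For $s=\tau$ and $s=2\tau$, the vector $x^{l-2}(s)$ is the core output of $A$ at $(1+s)r_k$. The later layers of $A$ equal those of $A^*$, so (3) and (4) give $S(x^{l-2}(s))=\lambda_{a-1}^Ls$ at these two values. Hence $S(x^{l-2}(0))=0$.

Write $x^t=x^t(0)$. Then $S(x^1)=0$ as well, and (e3) gives

$$S(x^t)=\Big(1-\sum_{i\in T}b_{t,i}\Big)S(x^{t-1})-\sum_{i,j\in T}D^t_{ij}\,x^{t-1}_j .$$

The factor in parentheses is near $\lambda_{a-1}>0$. Each $x^{t-1}$ is near $c_k$ and hence positive on $T$. So $S(x^{l-2})$ is a combination of the numbers $D^t_{ij}\ge0$, $i,j\in T$, with strictly negative coefficients. Since it is zero, all these numbers vanish. Any pair $i,j$ avoids one of $k=1,2,3$, so $D^t=0$ for every $t$.

**Step 6** Put

$$u^t_j=1-b_{t,j}\quad(j\in[a]),\qquad u^t_0=\sum_{j\in[a]}b_{t,j}-1 .$$

These numbers are positive, because they are near $u^*_j=\lambda_1$ and $u^*_0=-\lambda_a$. For every $t$,

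$$\sum_{j=0}^au^t_j=a-1=\sum_{j=0}^au^*_j .$$

At the input $-1$ the core receives the vector $0$, and all its neurons are active. Since $D^t=0$, core layer $t$ multiplies $S$ by $-u^t_0$. By (2) and (4) with $T=[a]$, the core outputs of $A$ and $A^*$ have the same value of $S$. Hence $\prod_tu^t_0=(u^*_0)^L$. Together with (e5), this says that $u^*_j$ is the geometric mean of $u^2_j,\dots,u^{l-2}_j$ for each $j=0,\dots,a$. Therefore

$$a-1=\sum_{j=0}^a\Big(\prod_tu^t_j\Big)^{1/L}\le\sum_{j=0}^a\frac1L\sum_tu^t_j=a-1 .$$

Each of the $a+1$ inequalities between the means is an equality, so $u^t_j=u^*_j$ for all $t$ and $j$. Thus $b_t=\varepsilon\mathbf 1$ and $A=A^*$. ∎

With more inputs, the coefficient 16 can be replaced by 1, at the cost of a term linear in the depth.

**Theorem 3 (Rigidity with few data)**
*For all $a\ge2$ and $l\ge1$, some $(a,a^{\times l},1)$ ReLU neural network is rigid on a set of at most $a+4\lceil\log_2a\rceil+4l+8$ points.*

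*Proof.*
Let $F^*_t(x)=x+S(x)\mathbf 1$ for $1\le t\le l$, and $F^*_{l+1}(z)=\sum_iz_i$. All weights are positive, so all influences are positive for every pattern with nonempty active sets. At the input $e_j$ every layer has preactivation $e_j$. We take $e_j$ as the reference input of neuron $j$ in every layer.

Let $\mathcal T$ consist of $[a]$ and, for each of the $\lceil\log_2a\rceil$ binary digits, the two sets of $i\in[a]$ for which that digit of $i-1$ is 0 or 1. For any $i\ne j$, some $T\in\mathcal T$ contains $j$ but not $i$. For a small $\tau>0$, put

$$c_T=\frac1{|T|}\sum_{j\in T}e_j,\qquad\zeta_j(\xi)=(1-\tau)e_j+\tau\xi(\mathbf 1-ae_j),\qquad\xi_t=\frac{(1+a)^t-1}a .$$

The set $X$ consists of

- (i) the points $e_1,\dots,e_a$;
- (ii) the points $(1-\tau)c_T$ and $(1-2\tau)c_T$ for $T\in\mathcal T$;
- (iii) the points $\zeta_1(\xi)$ and $\zeta_2(\xi)$, where $\xi$ runs over $\xi_0,\dots,\xi_{l+1}$ and the midpoints of consecutive ones.

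It has at most $a+2(2\lceil\log_2a\rceil+1)+2(2l+3)$ points, as claimed. Let $A$ be normalized, sufficiently near $A^*$, and in agreement with $A^*$ on $X$.

**Step 1** For small $s>0$, a hidden layer of $A^*$ maps $(1-s)c_T$ to $(1-(1+|T|)s)c_T$, and the preactivations outside $T$ equal $-s$. So at the points (ii), $A^*$ strictly follows $(T,\dots,T)$. It also follows this pattern at $e_j$ for $j\in T$. Apply Lemma 1 to

$$(1-\tau)c_T=\tfrac12(1-2\tau)c_T+\sum_{j\in T}\tfrac1{2|T|}e_j .$$

It shows that $A$ follows $(T,\dots,T)$ at every $e_j$ with $j\in T$. For $i\ne j$, the set $[a]$ gives $g^t_i(e_j)\ge0$, and a set containing $j$ but not $i$ gives $g^t_i(e_j)\le0$. With the normalization, $F_t(e_j)=e_j$ for all $t\le l$ and all $j$. By (e1), $F_t(x)=x-S(x)b_t$.

**Step 2** We have $S(\zeta_j(\xi))=-\tau$, and a layer of $A^*$ with all neurons active multiplies $S$ by $1+a$. If all neurons before layer $t$ are active, each neuron $i\ne j$ of layer $t$ therefore has preactivation $\tau(\xi-\xi_t)$. Once this is nonpositive, the layer outputs $ce_j$ with $c<1$, and all later neurons $i\ne j$ have negative preactivation. Neuron $j$ stays positive throughout when $\tau$ is small.

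So for $0\le t\le l$, on $[\xi_t,\xi_{t+1}]$ the network $A^*$ follows the pattern with active set $[a]$ in the first $t$ layers and $\{j\}$ afterwards. It does so strictly at the midpoint. By Lemma 1, $A$ follows the same pattern at both endpoints. Comparing adjacent intervals gives

$$g^t_i(\zeta_j(\xi_t))=0\qquad(1\le t\le l,\ j\in\{1,2\},\ i\ne j).$$

**Step 3** Suppose the first $t-1$ layers of $A$ and $A^*$ are equal. Let $x$ be their output at $\zeta_j(\xi_t)$, so that $S(x)=-\tau(1+a)^{t-1}\ne0$. For $i\ne j$, Step 2 gives $x_i-S(x)b_{t,i}=0=x_i+S(x)$, so $b_{t,i}=-1$. The values $j=1,2$ cover every $i$, and hence $F_t=F^*_t$. By induction all hidden layers are equal.

Finally, the outputs of layer $l$ on $X$ include $e_1,\dots,e_a$ and a vector with $S\ne0$. These affinely span $\mathbb{R}^a$, so $F_{l+1}=F^*_{l+1}$. ∎

We now pass from rigidity to the solution set and to the squared error $E(A)=\sum_{x\in X}(\mathrm{MP}_A(x)-f(x))^2$.

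**Theorem 4 (Upper bound)**
*Let $a\ge3$ and $l\ge2$. Assume either $n\ge n_0:=3$ and $N\ge16a+7$, or $n\ge n_0:=a$ and $N\ge a+4\lceil\log_2a\rceil+4l+8$. Then the following hold for $(n,a^{\times l},1)$ ReLU neural networks.*

*(a) Some data with $|X|=N$ have a disconnected solution set. If $N\le a(a-1)$, two of the solutions lie in different components even after any permutation of the neurons within layers.*

*(b) For every $\beta\in(0,1)$, there are data with $|X|=N$ and a nonempty open set $U$ of networks with the following property. Along every continuous path that starts in $U$ and on which $E$ does not increase,*
$$E>\beta\sum_{x\in X}f(x)^2 .$$
*This persists under all sufficiently small changes of $f$ and, if $n=n_0$, of $X$. If $N\le a^2$, the global minimum of $E$ is nevertheless zero.*

*Proof.*
For $n>n_0$, append zeros to the inputs. The additional weights then have no effect, so it suffices to treat $n=n_0$. Take $A^*$ and $X$ from Theorem 2 or Theorem 3, and add arbitrary points until $|X|=N$. We regard functions on $X$ as vectors in $\mathbb{R}^N$.

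Choose one application of Lemma 1 in the proof of rigidity, and write the left side of (e2) as $\langle\nu,\mathrm{MP}_A\rangle$ with $\nu\ne0$. It is nonnegative near $A^*$ and zero at $A^*$. For $R\ge0$, let $f=\mathrm{MP}_{A^*}-R\nu$. Then

$$E(A)=\|\mathrm{MP}_A-\mathrm{MP}_{A^*}\|^2+2R\langle\nu,\mathrm{MP}_A\rangle+R^2\|\nu\|^2 .$$

Let $B$ be the compact set of normalized networks within distance $r$ of $A^*$. By rigidity, $A^*$ is the only minimizer of $E$ on $B$ when $r$ is small. Each hidden neuron of $A^*$ has a nonzero outgoing weight, and we take $r$ so small that these weights stay bounded away from zero on $B$.

Let $\mathcal B$ be the set of all rescalings of networks in $B$. We claim that it is closed. Take a convergent sequence in $\mathcal B$. Its scaling factors are bounded above, since they are proportional to the preactivations at the reference inputs. A weight $w$ from a neuron with factor $c$ to a neuron with factor $c'$ becomes $wc'/c$, where $c'=1$ at the output. These weights are bounded, so induction from the last layer backward bounds all factors away from zero. A subsequence of the factors and of the networks in $B$ therefore converges, and the limit lies in $\mathcal B$.

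Normalization is continuous, so every boundary point of $\mathcal B$ is a rescaling of a network in $B$ at distance exactly $r$ from $A^*$. By compactness, there is $\delta>0$ such that $E\ge E(A^*)+\delta$ on the boundary of $\mathcal B$.

For (a), take $R=0$. The solution set avoids the boundary of $\mathcal B$ and meets $\mathcal B$ exactly in the rescalings of $A^*$. These therefore form a connected component. Exchanging two neurons of the first layer gives a solution outside it, because their incoming weights are not proportional. If $N\le a(a-1)$, Property E-1 gives a solution in which some neuron has only zero outgoing weights. No permutation of this solution is a rescaling of $A^*$.

For (b), note that $\|f\|^2=\|\mathrm{MP}_{A^*}\|^2+R^2\|\nu\|^2$. Take $R$ so large that $E(A^*)=R^2\|\nu\|^2>\beta\|f\|^2$. Let $U\subset\mathcal B$ be a small ball around $A^*$ on which $E<E(A^*)+\delta/2$. A non-increasing path from $U$ cannot reach the boundary of $\mathcal B$, so $E\ge E(A^*)$ along it. Since $E$ is invariant under rescaling and $B$ is compact, a small change of the data changes $E$ uniformly little on $\mathcal B$, and the strict inequalities persist. The last claim is Property E-1. ∎

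For $N=16a+7$, the conditions $N\le a(a-1)$ and $N\le a^2$ both hold as soon as $a\ge18$.

## 5 Lower Bound

The following bound adapts the arguments of [12, 13, 16] to our setting. We include it to show that Theorem 4 has the right order, and the right leading constant when $n\ge a$ and $l=o(a)$.

**Theorem 5 (Lower bound)**
*Let $a\ge2$ and $n,l\ge1$. Then $(n,a^{\times l},1)$ ReLU neural networks have connected expressive number $N$ for every $1\le N\le a$. For such data, every network can be joined to a solution by a path on which $E$ does not increase.*

*Proof.*
Call a hidden neuron "idle" if its outgoing weights are zero. We use two continuous moves that preserve $\mathrm{MP}_A$ on $X$.

- The incoming weights and bias of an idle neuron can be changed freely.
- Suppose the output of a neuron on $X$ is a linear combination of the constant function and the outputs of other neurons in its layer. Then it can be made idle by transferring its outgoing weights linearly to those neurons and to the next biases.

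**Step 1** Fix an affine function $u$ that is positive and injective on $X$, with values $u_1<\dots<u_N$. Since $a+1>N$, the outputs of any layer together with the constant function are linearly dependent on $X$. So for $t=1,\dots,l-1$ in turn, we can make a neuron of layer $t$ idle and let it compute $u$. For $t>1$ it does so by copying the neuron just chosen in layer $t-1$.

**Step 2** The constant function and the hinges $\sigma(u-u_k)$, $1\le k<N$, form a basis of the functions on $X$. We install the hinges in layer $l$ one at a time. At each stage a linear dependence must involve a neuron that is not yet a hinge, so that neuron can be made idle and turned into the next hinge.

We then make all other neurons of layer $l$ idle and set their incoming parameters to zero. Going backward through the layers, the neurons not chosen in Step 1 become idle, and we set their incoming parameters to zero too.

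**Step 3** Every layer now has an idle neuron. We can move a used neuron to an idle position by copying it there and making the original idle. Repeating this brings the used neurons to any prescribed positions.

Every network is thus joined, with constant values on $X$, to a network with fixed hidden layers whose output layer is a linear function of these values. So each solution set is nonempty and path connected. Moving the values linearly to $f$ gives the non-increasing path. ∎

## 6 Conclusion

For ReLU neural networks with one output, at least three inputs and $l\ge2$ hidden layers of width $a\ge3$, the maximum connected expressive number lies between $a$ and $16a+6$. It is asymptotic to $a$ when $n\ge a$ and $l=o(a)$. The maximum expressive number grows like $a^2l$. So the existence of solutions is governed by the number of weights, and their connectivity by the width alone.

Like the expressive number itself, these results concern the worst data. They do not say that learning from a random initialization fails on typical data. We also give no lower bound on the barrier $\delta$, which may shrink quickly with the depth. The cases $n=1,2$ and unequal widths are not covered by our upper bounds, and the best constant for $l$ much larger than $a$ remains open.

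## A Appendix

### A.1 Proof of properties (1)–(4) in Theorem 2

We use two identities for $A^*$. If $x$ is supported in $T$ and a core layer has active set $T$ at $x$, its output $x'$ satisfies

$$x'=x-\varepsilon S(x)P_T\mathbf 1,\qquad S(x')=\lambda_{|T|}S(x). \tag{e6}$$

If the core output is $x$ and all neurons of layer $l-1$ are active, then neuron $i$ of layer $l$ has preactivation

$$\alpha x_i-2\eta-(1-2\eta)S(x). \tag{e7}$$

*Property (4).* Summing (e7) over $i\in T$ gives an affine function of $S(x)$ with slope

$$\alpha-|T|(1-2\eta)\ge(2a-1)\eta>0 .$$

*Property (1).* At $\rho_j(\xi)$ the first layer outputs $(1+\xi/\lambda_1^L)e_j$. For $s\ge0$, a core layer maps $(1+s)e_j$ to $(1+\lambda_1s)e_j$, and its neurons $i\ne j$ have preactivation $-\varepsilon s$. So the core output is $(1+\xi)e_j$.

In layer $l-1$, neuron $j$ has preactivation $3-\xi$ and the others have $2-2\xi$. In layer $l$ the preactivations are as follows.

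| range | neuron $j$ | neurons $i\ne j$ |
|---|---|---|
| $0\le\xi\le1$ | $\alpha(1+\xi)-2\eta-(1-2\eta)\xi$ | $-2\eta-(1-2\eta)\xi$ |
| $1\le\xi\le3$ | $1+(\alpha-1)(3-\xi)$ | $\xi-2$ |
| $3\le\xi$ | $1$ | $1$ |

This gives the patterns and the vanishing preactivations. It remains to compute the influences.

The neurons of layer $l$ have influence 1. Near $\xi=1$ only neuron $j$ of layer $l$ is active, and its weight from each neuron $i\ne j$ is $-1$. Near $\xi=3$ all neurons of layer $l$ are active, so neuron $j$ of layer $l-1$ has influence $\alpha-a=-\eta$.

For the pattern on $(0,1)$, the output is (e7) with $i=j$. In the last core layer, neuron $j$ therefore has influence $\alpha-1+2\eta>0$ and the others have influence $-(1-2\eta)<0$. In an earlier core layer, the influence of neuron $j$ is $\lambda_1$ times that of neuron $j$ in the next layer, and the influence of $i\ne j$ is $-\varepsilon$ times it. By backward induction, all core neurons $i\ne j$ have negative influence.

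*Property (2).* Suppose the first layer outputs $0$. By (e6) with $T=[a]$, the preactivation of the $k$-th core layer is $\frac{1-\lambda_a^k}a\mathbf 1$, which is positive because $|\lambda_a|<1$. The core output is $\frac{1+s}a\mathbf 1$ with $s=-\lambda_a^L\in[-1,1)$.

Layer $l-1$ then has preactivations $\frac{1+s}a+2(1-s)>0$. By (e7), layer $l$ has preactivations

$$1-\frac\eta a-2\eta+\Big(2-\frac1a\Big)\eta s\ge1-4\eta>0 .$$

This covers the input $-1$. By continuity it also covers $\tau Q_j$ for small $\tau$. By (e6) and the slope computed for (4), the influence is $\gamma^*=(2a-1)\eta\,\lambda_a^L\ne0$.

*Property (3).* The denominator in the definition of $r_k$ is negative and has absolute value less than $2a^3$. So $r_k(k)<0$, while $r_k(i)>\eta$ for $i\in T$, and $S(c_k)=0$.

For small $s>0$, start the core at $(1+s)c_k$. By (e6), after $t$ core layers the vector is near $c_k$, is supported in $T$, and has $S=\lambda_{a-1}^ts>0$. So neuron $k$ has negative preactivation in every core layer, and the other neurons have positive preactivation.

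At the core output $c_k$, all preactivations of layer $l-1$ are at least 2. The value (e7) is $-2\eta$ for $i=k$ and exceeds $(\alpha-2)\eta>0$ for $i\in T$. These strict signs persist for small $s$. ∎

### A.2 Theorem 2 for two hidden layers

Let $A^*$ consist of $F^*_1$ as before, $F^*_2(x)=x+2(1-S(x))\mathbf 1$ and $F^*_3(y)=\sum_iy_i$. Use the points (i) and (ii) with $L=0$, and take $p_j$ as the reference input of neuron $j$ in both layers.

At the points (ii) all preactivations of layer 2 are positive, and each neuron of the first layer has influence $1-2a\ne0$. So Step 2 gives $F_1=F^*_1$.

Along $\rho_j$ the first layer outputs $(1+\xi)e_j$. In layer 2, neuron $j$ has preactivation $3-\xi$ and the others have $2-2\xi$, and all have influence 1. Apply Lemma 1 on both sides of $\xi=1$ and $\xi=3$. It shows that neuron $i$ of layer 2 of $A$ vanishes at $4e_i$ and at $2e_j$ for all $j\ne i$. By the normalization it equals 3 at $e_i$. These $a+1$ points are affinely independent, so $F_2=F^*_2$.

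Finally, layer 2 outputs $e_j$ at $\rho_j(2)$ and $0$ at $\rho_j(3)$. Hence $F_3=F^*_3$. ∎
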